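# Local Optima Are Nearly Global in Obstacle-Free Multi-Agent Coverage with Large Teams

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study the optimal coverage problem in which $N$ identical agents maximize a joint detection probability. The mission space is planar, convex and free of obstacles, sensing decays exponentially, and the sensing range covers the whole space. The event density is bounded above and below on a support that satisfies a cone condition. Let $L$ be one plus the diameter of the space, measured in decay lengths. We prove that every local maximum outperforms every placement of $N-O(L^3+L^2\log^3N)$ agents, with constants depending only on the regularity of the density. The term $L^3$ is necessary. For uniform or smooth log-concave densities, the loss is $O(L^2\log^4N)$ agents. For semialgebraic densities, the gradient algorithm with a small constant step attains these guarantees from almost every initial condition. In contrast, greedy placement can waste a constant fraction of the team, and one obstacle can make a local maximum waste nearly all of it.

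## I. INTRODUCTION

A team of mobile sensors that monitors a region must decide where each member should stand. In the optimal coverage problem, the positions are chosen to maximize the probability that a random event is detected by at least one agent [1]–[3]. The standard on-line method lets each agent follow its component of the gradient. Since the objective is not concave, such a method can only be expected to reach a local optimum. How far this is from the global optimum is the question that motivates the work of Sun, Cassandras and Meng [1].

Existing approaches work around this question. Boosting functions help agents leave a local optimum, but do not bound the remaining gap [4]. In [1], positions are restricted to a finite set, and submodularity and curvature are used to bound the performance ratio of the greedy algorithm. Later curvature bounds are reviewed in [5]. For geometric maximum coverage with deterministic sensing, there are approximation schemes based on exchanging sets [6] and algorithms that beat $1-1/e$ [7]. None of these results applies to an arbitrary local optimum of the continuous problem. A ratio bound also says little about missed events: the greedy solution in one example of [1] already scores 2999.6 out of 3000.

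Two other lines of work are related. Potential theory describes globally optimal and asymptotically optimal configurations in polarization (Chebyshev) problems [8], [9], which are worst-case analogues of coverage. Mean-field analysis gives global convergence of certain particle gradient flows in the many-particle limit, under homogeneity and initialization assumptions [10]. In coverage, the agents are finite in number, have fixed weights, and may start anywhere.

This paper bounds the gap for *every* local optimum. We work in the setting of the obstacle-free simulations of [1]: a convex planar space of diameter $D$, detection probability $e^{-\lambda r}$ at distance $r$, and sensing range at least $D$. We measure the gap by the *waste* of a configuration, which is the number of agents that a global optimizer could save without losing coverage. Let $L=1+\lambda D$. For a $\kappa$-regular event density (Definition 1), every local maximum wastes at most
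$$CL^2\big(L+\log^3(\kappa N)\big)$$
agents, where $C$ is an absolute constant (Theorem 1). The density may have many modes and a disconnected support. If it is also positive, continuously differentiable and log-concave on the whole space, the waste is at most $CL^2\log^4(\kappa N)$ (Theorem 2). For comparison, order $L^2$ agents are needed just to detect half of the events in a large square with uniform density.

We also determine the limits of this phenomenon. For fixed $\kappa$, every local maximum wastes a vanishing fraction of the team when $N\gg L^3$, whereas some local maxima waste almost the whole team when $L^2\ll N\le cL^3$. Greedy placement can waste a constant fraction of the agents even on a disk, so the gradient stage of the Greedy-Gradient Algorithm (GGA) of [1] is essential. With obstacles, no $o(N)$ bound holds. The results concern large teams, and the constants are not optimized.

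Section II states the problem, and Section III proves the bounds. Section IV applies them to the gradient algorithm, and Section V gives the examples. Three standard technical lemmas are proved in the Appendix.

## II. OPTIMAL COVERAGE PROBLEM FORMULATION

The *mission space* $\Omega\subset\mathbb R^2=\mathbb C$ is compact and convex, with diameter $D$. The *event density* $R$ is a nonnegative measurable function. A configuration is a vector $\mathbf s=(s_1,\dots,s_N)\in\Omega^N$, in which positions may coincide. With no obstacles and sensing range at least $D$, the objective of [1] is
$$H(\mathbf s)=\int_\Omega R(x)\Big[1-\prod_{i=1}^N\big(1-e^{-\lambda|x-s_i|}\big)\Big]dx. \tag{1}$$
The same formula defines $H$ on all of $\mathbb C^N$.

**Definition 1:** For $\kappa\ge2$, the density $R$ is *$\kappa$-regular* if there is a nonempty compact set $A\subseteq\Omega$ such that:

- $R=0$ outside $A$, and $1/\kappa\le R\le1$ on $A$;
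- every point of $A$ is the apex of a circular sector contained in $A$, with radius $1/(\kappa\lambda)$ and angle $1/\kappa$.

The bound $R\le1$ is a normalization. Up to scaling, a density supported on a finite union of polygons, and bounded above and away from zero there, is $\kappa$-regular for some $\kappa$.

**Definition 2:** The *waste* of $\mathbf s\in\Omega^N$ is
$$w(\mathbf s)=N-\min\{n:\ H(\mathbf t)\ge H(\mathbf s)\text{ for some }\mathbf t\in\Omega^n\}.$$

**Definition 3:** A configuration $\mathbf s\in\Omega^N$ is *stable* if $\nabla H(\mathbf s)=0$ and $\nabla^2H(\mathbf s)\preceq0$.

From now on, $R$ is $\kappa$-regular and lengths are scaled so that $\lambda=1$. Thus $L=1+D$. Define
$$Q_{\mathbf s}(x)=\prod_i\big(1-e^{-|x-s_i|}\big),\quad M(\mathbf s)=\int RQ_{\mathbf s}\,dx,\quad m_{\mathbf s}(y)=\int e^{-|x-y|}R(x)Q_{\mathbf s}(x)\,dx. \tag{2}$$
Here $M=\int R-H>0$ is the mass of missed events, and $m_{\mathbf s}(y)>0$ is the marginal gain of an additional agent at $y$. We omit the subscript when the configuration is clear. Note that $m(y)\ge e^{-|y-y'|}m(y')$.

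The letters $c,C$ denote positive absolute constants whose values may change, and $B(y,r)$ is an open disk. For a sufficiently large absolute constant $T_0$, set
$$T=\max\{N,\kappa,T_0\},\qquad \Lambda=\log T\le C\log(\kappa N),\qquad \epsilon=T^{-14}.$$

## III. POTENTIAL THEORY APPLIED TO THE OPTIMAL COVERAGE PROBLEM

We first show that a stable configuration cannot keep many agents in a disk that is much better covered than its surroundings. We then turn this local fact into a comparison with all other configurations, using an equilibrium measure as a certificate.

### A. Subharmonicity of the Sensing Model

Write $Q=e^{-u}$, where $u(x)=\sum_iK(x-s_i)$ and $K(r)=-\log(1-e^{-r})$. Functions of $r=|z|$ are also regarded as functions of $z\in\mathbb C$. With $\chi(r)=1/(e^r-1)$, we have
$$e^{-r}\le K\le\chi=-K'\le\min\{1/r,\ (1+1/r)e^{-r}\}. \tag{3}$$
Decompose $K=-\log r+h$. Then $h'=1/r-\chi\in(0,1/2)$, and for $r>0$ the planar Laplacian satisfies
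$$\Delta K=\Delta h=(1-h')\chi,\qquad \tfrac12e^{-r}\le\Delta K\le\chi. \tag{4}$$
Thus $K$ is strictly subharmonic away from the origin, and $h$ is $\frac12$-Lipschitz and subharmonic on $\mathbb C$. We also need
$$G(z)=\partial_1K-\mathrm i\,\partial_2K=-\phi(|z|)/z,\qquad \phi(r)=r/(e^r-1).$$
The next two lemmas are proved in the Appendix.

**Lemma 1:** The function $H$ is $C^2$ on $\mathbb C^N$, with $\|\nabla^2H\|\le CN$ and
$$\frac{\partial H}{\partial s_i}=\int RQ\,\chi(|x-s_i|)\frac{x-s_i}{|x-s_i|}\,dx. \tag{5}$$
Every local maximum of $H$ on $\Omega^N$ is stable. If $\mathbf s$ is stable, then for all $a\in\mathbb C^N$,
$$\int RQ\,\Big|\sum_ia_iG(s_i-x)\Big|^2dx\ \ge\ \frac12\sum_i|a_i|^2m(s_i). \tag{6}$$

**Lemma 2:** Let $\mathbf t$ be any configuration of at most $N$ agents, and let $x\in A$. On $B(x,T^{-4})$, both $Q_{\mathbf t}$ and its Lipschitz constant are at most $T^{12}m_{\mathbf t}(x)$.

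### B. Agents in Well-Covered Regions

Fix a stable configuration $\mathbf s$, and define its *exposed set*
$$E=\{x\in A:\ Q(x)\ge m(x)/T\}.$$
This set is compact. It is nonempty because $m\le2\pi\max_AQ$.

The following argument is a collective version of Earnshaw's theorem in electrostatics. A large enough group of agents can move so that its first-order effect on distant events almost cancels. By (4), the second-order effect then improves coverage.

**Lemma 3:** Let $y\in\Omega$ and $\epsilon/2\le r\le1$. If $B(y,r)\cap E=\emptyset$, then $B(y,r/16)$ contains at most $C\Lambda$ agents.

*Proof:* Let $d=\lceil\sqrt{10\Lambda}\,\rceil$ and $\ell=2d^2+1$. Suppose that $s_1,\dots,s_\ell\in B(y,r/16)$, and put $\xi_i=s_i-y$. Consider the linear equations
$$\sum_{i\le\ell}a_i\xi_i^{\,j}=0\quad(0\le j<d^2),\qquad \sum_{i\le\ell}a_i\xi_i^{\,j}\bar\xi_i^{\,l}=0\quad(j,l\ge0,\ j+l<d). \tag{7}$$
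There are at most $2d^2$ of them, so they have a solution with $\sum|a_i|^2=1$. Set $a_i=0$ for $i>\ell$, and let $f(x)=\sum_ia_iG(s_i-x)$. The right side of (6) is at least $m(y)/4$. We show that the left side is smaller.

*Distant events.* Let $z=y-x$, with $\varrho=|z|\ge r$. On the bidisk $|\alpha|,|\alpha'|\le1/4$, define the holomorphic function
$$F(\alpha,\alpha')=-\frac{\phi\big(\varrho\sqrt{(1+\alpha)(1+\alpha')}\big)}{z(1+\alpha)}.$$
Then $G(z+\xi_i)=F(\xi_i/z,\overline{\xi_i/z})$, and $|\xi_i/z|\le1/16$. The argument of $\phi$ has modulus at most $5\varrho/4$ and real part at least $\varrho/2$. Also, $\phi$ is holomorphic on $B(0,2\pi)$, with $\phi(0)=1$. Hence
$$|F|\le Ce^{-\varrho/2}\quad(\varrho\ge1),\qquad \Big|F+\frac1{z(1+\alpha)}\Big|\le C\quad(\varrho\le1).$$

Suppose a holomorphic function is bounded by $Y$ on the bidisk. By Cauchy's estimates, its Taylor terms of total degree at least $d$ contribute at most $Y\sum_{j\ge d}(j+1)4^{-j}\le2^{1-d}Y$ at our evaluation points. The terms of lower degree cancel by (7). For $\varrho\le1$, we expand $1/(z+\xi_i)$ separately as a geometric series. Its first $d^2$ terms cancel by (7), and its remainder is at most $2\cdot16^{-d^2}/\varrho\le C2^{-d}$, since $\varrho\ge T^{-14}/2$.

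In both cases $|f(x)|^2\le C\ell\,4^{-d}e^{-\varrho}$. Therefore
$$\int_{|x-y|\ge r}RQ|f|^2dx\le C\ell\,4^{-d}m(y).$$

*Nearby events.* Let $x\in A\cap B(y,r)$. Since $Q(s_i)=0$, Lemma 2 gives $Q(x)\le T^{16}m(x)|x-s_i|$. Here we use the Lipschitz bound if $|x-s_i|<T^{-4}$, and the bound on $Q$ otherwise. Since also $x\notin E$,
$$Q(x)\le e\,m(y)\min\{T^{-1},\ T^{16}|x-s_i|\}\quad\text{for every }i.$$
By (3) and the Cauchy–Schwarz inequality, $|f(x)|^2\le\sum_{i\le\ell}|x-s_i|^{-2}$. Thus
$$\int_{B(y,r)}RQ|f|^2dx\le C\ell\,m(y)\int_0^2\min\{T^{-1},T^{16}t\}\frac{dt}t\le\frac{C\ell\Lambda}{T}\,m(y).$$

For $T_0$ large, the two contributions sum to less than $m(y)/4$, which contradicts (6). ∎

### C. Bound for General Event Densities

Let $E_\epsilon$ be the closed $\epsilon$-neighborhood of $E$. The next lemma is Frostman's theorem for the kernel $K$. The classical proof is recalled in the Appendix.

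**Lemma 4:** There are a probability measure $\tau$ on $E_\epsilon$ and a finite number $W\ge c/L^2$ such that $U(y)=\int K(y-z)\,d\tau(z)$ satisfies $U\le W$ on $\mathbb C$ and $U=W$ in the interior of $E_\epsilon$.

Put $g=W-U\ge0$. The value $g(s_i)$ measures how much of agent $i$'s sensing is lost to the exposed set. We bound the total loss by summing over scales. This estimate was suggested by the $O(\log^2(1/\epsilon))$ bound for the planar walk on spheres [11].

**Lemma 5:** $\sum_ig(s_i)\le C\Lambda^3+C\Lambda L^2W$.

*Proof:* Agents at distance less than $\epsilon$ from $E$ contribute zero. Next, cover $\Omega$ by $CL^2$ squares of diameter less than $1/16$. By Lemma 3, at most $C\Lambda L^2$ agents are at distance at least $1$ from $E$. Each of them contributes at most $W$.

Divide the remaining agents into $O(\Lambda)$ classes according to
$$r/2\le\operatorname{dist}(s_i,E)<r,\qquad r=2^{-j}\in(\epsilon,1].$$
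Fix a class. Lemma 3, applied with radius $r/2$ about its members, shows that any disk of radius $3r$ contains at most $C\Lambda$ of them. It suffices to show that the class contributes at most $C\Lambda^2$.

Let $y$ be a member of the class, and choose $x\in E$ with $|x-y|<r$. Write $\langle\cdot\rangle_{y,r}$ for the mean over $B(y,r)$. We have $g\ge0$, $B(y,r)\subset B(x,2r)$, and $g=0$ on $B(x,\epsilon)$. Hence
$$\begin{aligned}g(y)&=\langle U\rangle_{y,r}-U(y)+\langle g\rangle_{y,r}\\&\le\big[\langle U\rangle_{y,r}-U(y)\big]+4\big[\langle U\rangle_{x,\epsilon}-\langle U\rangle_{x,2r}\big].\end{aligned} \tag{8}$$
Substitute $K=-\log|\cdot|+h$ in both brackets.

In the second bracket, the subharmonic function $h$ makes a nonpositive contribution. The mean of $-\log|\cdot-z|$ over $B(x,t)$ has derivative $-t^{-1}(1-|x-z|^2/t^2)_+$ in $t$. The bracket is therefore at most $\log(2r/\epsilon)\,\tau(B(y,3r))$. Its sum over the class is at most $C\Lambda^2$.

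In the first bracket, the superharmonic function $-\log|\cdot|$ makes a nonpositive contribution. The rest is $\int\psi(y-z)\,d\tau(z)$, where $\psi(z')=\langle h\rangle_{z',r}-h(z')$. For $|z'|<3r$, we use $\psi\le r/2\le1$. For $|z'|\ge3r$, the function $\chi$ varies by a bounded factor on $B(z',r)$, so (4) gives
$$\psi(z')\le\frac{r^2}8\sup_{B(z',r)}\chi\le C\int_{B(z',r)}\chi.$$
For fixed $z$, the disks $B(y-z,r)$ overlap at most $C\Lambda$ times as $y$ runs over the class. Since $\chi$ is integrable on the plane, the first brackets sum to at most $C\Lambda$. ∎

Define
$$\gamma(\mathbf s)=\max_{x\in A}\log\frac{M(\mathbf s)}{m_{\mathbf s}(x)}.$$
By (2), $0\le\gamma(\mathbf s)\le D$.

**Theorem 1:** Consider problem (1) with a $\kappa$-regular density. Every stable configuration, and in particular every local maximum, satisfies
$$w(\mathbf s)\le CL^2\big(\gamma(\mathbf s)+\log^3(\kappa N)\big)\le CL^2\big(L+\log^3(\kappa N)\big).$$

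*Proof:* Let $\mathbf t$ be any configuration of $n\le N$ agents. For $z\in E_\epsilon$, choose $x\in E$ with $|z-x|\le\epsilon$. By Lemma 2,
$$Q_{\mathbf s}(z)\ge(T^{-1}-T^{-2})\,m_{\mathbf s}(x)\ge\frac{e^{-\gamma(\mathbf s)}M(\mathbf s)}{2T},\qquad Q_{\mathbf t}(z)\le T^{12}M(\mathbf t).$$
Taking logarithms and integrating against $\tau$ gives
$$\sum_iU(s_i)\le\gamma(\mathbf s)+2\Lambda-\log M(\mathbf s),\qquad nW\ge\sum_jU(t_j)\ge-12\Lambda-\log M(\mathbf t).$$
Together with Lemma 5, these inequalities yield
$$\log\frac{M(\mathbf s)}{M(\mathbf t)}\le\gamma(\mathbf s)+C\Lambda^3+C\Lambda L^2W-(N-n)W. \tag{9}$$
If $H(\mathbf t)\ge H(\mathbf s)$, the left side is nonnegative. Dividing by $W\ge c/L^2$ gives the stated bound on $N-n$. ∎

**Remark 1:** The number $W$ is a minimal energy (see the Appendix), so comparison with the uniform measure on an $\epsilon$-disk gives $W\le C\Lambda$. Fix $\Omega$ and $R$, and take $n=N$ in (9). Every local maximum then satisfies
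$$\log M(\mathbf s)=\log\min_{\Omega^N}M+O(\log^3N).$$
Since $M\le|\Omega|(1-e^{-D})^N$, all local maxima attain the optimal exponential rate of missed detections.

On a fixed mission space, the same proof covers other sensing models.

**Corollary 1:** Fix $\Omega$ and a $\kappa$-regular $R$. In (1), replace $e^{-\lambda r}$ by a function $p(r)$ with $p'<0$ on $(0,\infty)$ and $p(\infty)=0$. Suppose that $1-p(r)=r^ke^{-h(r)}$, where $k$ is a positive integer and $h$ is real-analytic on $[0,\infty)$. Suppose also that $h''+h'/r$ has a positive lower bound on each interval $(0,r_0]$. Then every local maximum has waste $O(\log^3N)$. This includes $p(r)=e^{-r^2}$ and $p(r)=1/(1+r^2)$.

*Proof:* Let the constants depend on $p$ and $D$, and keep the weight $e^{-|x-y|}$ in the definition of $m$. The kernel $K=-k\log r+h$ decreases to zero and is subharmonic away from the origin, so Lemma 4 holds. The other steps evaluate $K$ only at distances at most $D+5$. On that range, $h$ is Lipschitz and subharmonic, $|K'|\le C/r$, and $ce^{-r}\le\Delta K\le C\chi$.

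Consequently, (6) holds with $c$ in place of $1/2$. In Lemma 2, raise each polynomial factor to the power $k$ and take $T\ge CN$. In Lemma 3, use $\phi(r)=k-rh'(r)$ and multiply the subtracted pole by $k$. Analyticity gives the same bounds on a bidisk of some fixed radius $c\le1/4$, so the lemma holds with $cr/4$ in place of $r/16$. Lemma 5 and Theorem 1 then change only in their constants. ∎

### D. Bound for Uniform and Log-Concave Densities

The term $L^3$ arises because marginal gains may differ exponentially across $\Omega$. For log-concave densities, the condition $\nabla H=0$ prevents this. The proof uses a weighted virial (Pohozaev) identity.

**Theorem 2:** Consider problem (1) with a $\kappa$-regular density. Suppose that $A=\Omega$ and that $R$ is $C^1$ and log-concave on $\Omega$, as when $R\equiv1$. Then every stable configuration satisfies
$$w(\mathbf s)\le CL^2\log^4(\kappa N).$$

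*Proof:* Since $w\le N$, we may assume that $L\le N\le T$. By Theorem 1, it suffices to prove $\gamma(\mathbf s)\le C\Lambda^4$. We take an arbitrary point of $\Omega$ as the origin and bound $m(0)$ from below.

Let $C_0\ge1$ be an absolute constant to be chosen; the constants in Steps 1–3 do not depend on it. Set
$$\beta=C_0\Lambda^3,\qquad b=\beta\Lambda,\qquad v(x)=(1+|x|/b)^{-\beta},\qquad V(x)=v(x)\,x.$$
The function $\log v$ is $(1/\Lambda)$-Lipschitz, and $e^{-b}\le v\le1$ on $\Omega$.

*Step 1: the virial inequality.* By convexity, the Lipschitz field $RQV$ has nonnegative outward flux through $\partial\Omega$. Apply the divergence theorem and subtract $\sum_iV(s_i)\cdot\partial H/\partial s_i=0$. Using (5), we obtain
$$\int_\Omega RQv\,J\,dx\ge0,\qquad J(x)=2-\frac{\beta|x|}{b+|x|}+x\cdot\nabla\log R(x)+\sum_iJ_i(x). \tag{10}$$
Here, with $r_i=|x-s_i|$ and $\rho_i=v(s_i)/v(x)$,
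$$\begin{aligned}J_i&=\frac{\chi(r_i)}{r_i\,v(x)}\,(V(x)-V(s_i))\cdot(x-s_i)\\&=\frac{\chi(r_i)}{2r_i}\Big[(1+\rho_i)r_i^2-(\rho_i-1)(|x|^2-|s_i|^2)\Big].\end{aligned} \tag{11}$$
Log-concavity gives $x\cdot\nabla\log R(x)\le\log(R(x)/R(0))\le\Lambda$. The subtracted product in (11) is nonnegative, so (3) gives $J_i\le(1+r_i)e^{-r_i+r_i/\Lambda}$. Hence $J\le CT$ almost everywhere, and the agents with $r_i>2\Lambda$ contribute at most $1$ in total.

Let $\Theta=\max_\Omega Qv$. Call $x\in\Omega$ *significant* if $|x|\ge b$ and $Q(x)v(x)\ge T^{-16}\Theta$. We show that $J\le-1$ at every significant point.

*Step 2: radial and tangential agents.* Fix a significant $x$. Call an agent with $r_i\le2\Lambda$ *radial* if $\big||x|-|s_i|\big|\ge1/4$, and *tangential* otherwise. Let $u_1$ and $u_2$ be the sums of $K(r_i)$ over the radial and the tangential agents, respectively.

For a radial agent, $|\log\rho_i|\le2$. Since $|x|\ge b$,
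$$(\rho_i-1)(|x|^2-|s_i|^2)\ge e^{-2}\beta\,\frac{(|x|-|s_i|)^2(|x|+|s_i|)}{b+\max\{|x|,|s_i|\}}\ge c\beta.$$
Using (3) in (11), we get
$$J(x)\le3+\Lambda-\beta/2+C\Lambda(u_1+u_2)-c\beta u_1/\Lambda. \tag{12}$$

*Step 3: tangential agents cannot dominate.* For $t\in[1,2]$, let $x_t=x-tx/|x|\in\Omega$. Since $v(x_t)\ge v(x)$ and $x$ is significant,
$$u(x_t)\ge u(x)-16\Lambda. \tag{13}$$
A tangential agent satisfies
$$\frac{x}{|x|}\cdot(x-s_i)\le|x|-|s_i|+\frac{r_i^2}{2|x|}\le\frac13.$$
Hence $|x_t-s_i|^2\ge r_i^2+1/3$, and so $|x_t-s_i|\ge r_i+c/\Lambda$. Since $-K'\ge K$, this gives $K(x_t-s_i)\le(1-c/\Lambda)K(r_i)$.

Every agent satisfies $\int_1^2K(x_t-s_i)\,dt\le CK(r_i)$. For $r_i\ge3$ this follows from (3), and for $r_i<3$ it follows from $\int_0^\infty K(r)\,dr<\infty$. The agents with $r_i>2\Lambda$ contribute at most $1$ in total to these integrals.

Averaging (13) over $t$ now yields
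$$u_1+u_2-16\Lambda\le Cu_1+(1-c/\Lambda)u_2+1,$$
so $u_2\le C\Lambda u_1+C\Lambda^2$. Substituting in (12), we find
$$J(x)\le-\beta/2+C\Lambda^3+(C\Lambda^2-c\beta/\Lambda)u_1\le-1$$
for a sufficiently large $C_0$.

*Step 4: conclusion.* Let $I=\int RQv\,dx$, so that $I\ge e^{-b}M$. Apply Lemma 2 at a maximizer of $Qv$. Since $\log v$ is $1$-Lipschitz, this gives $\Theta\le T^{12}I$. As $|\Omega|\le T^2$, the points with $Qv<T^{-16}\Theta$ contribute at most $T^{-2}I$ to $I$. By (10) and Step 3,
$$I\le\int RQv\,(J+1)\,dx\le CT\Big(\int_{|x|<b}RQ\,dx+T^{-2}I\Big).$$
Absorbing the last term gives $I\le CTe^bm(0)$. Thus $\log(M/m(0))\le2b+\log(CT)\le C\Lambda^4$. ∎

## IV. GRADIENT ALGORITHM

Consider the distributed gradient iteration of [2], [3], which is also the second stage of the GGA, with a constant step $\zeta$:
$$s_i^{k+1}=s_i^k+\zeta\,\frac{\partial H}{\partial s_i}(\mathbf s^k). \tag{14}$$

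**Theorem 3:** Consider problem (1) with a $\kappa$-regular semialgebraic density, such as $R\equiv1$ on a convex polygon. Let $0<\zeta\le c/N$. For almost every $\mathbf s^0\in\Omega^N$, the iterates stay in $\Omega^N$ and converge to a stable configuration. The limit satisfies the bound of Theorem 1, and that of Theorem 2 when its hypotheses hold.

*Proof:* By (5), $\partial H/\partial s_i$ is an integral of $x-s_i$ against a nonnegative weight on $\Omega$. The total weight is at most $\int e^{-|z|}|z|^{-1}dz=2\pi$. Each new position is therefore a convex combination of points of $\Omega$.

On a bounded box containing $\Omega^N$ in its interior, $H$ is a parametrized integral of a globally subanalytic function. Such integrals are definable in the o-minimal structure $\mathbb R_{\mathrm{an,exp}}$ [12], and definable $C^1$ functions satisfy the Kurdyka–Łojasiewicz inequality [13]. For a bounded function with this property and a $\Gamma$-Lipschitz gradient, every bounded gradient sequence with step less than $1/\Gamma$ converges to a critical point [14]. Lemma 1 gives $\Gamma\le CN$.

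Finally, for a $C^2$ function and the same step sizes, the initial points from which gradient descent converges to a critical point with a negative Hessian eigenvalue form a null set [15]. Apply this to $-H$. ∎

**Remark 2:** The theorem applies to the GGA if the greedy solution first receives an arbitrarily small random perturbation that has a density on $\Omega^N$. It gives no bound on the number of iterations.

## V. LOWER-BOUND EXAMPLES

The first example shows that the term $L^3$ in Theorem 1 has the correct order.

**Theorem 4:** For $b\ge2$, let $\Omega=[0,10b]\times[0,b]$. Let $R$ be the indicator of $A_1\cup A_2$, where $A_1=[0,b]^2$ and $A_2=[9b,10b]\times[0,b]$. For every $N\le b^3/8$, there is a local maximum with $w(\mathbf s)\ge N-Cb^2$.

Here $L$ is of order $b$, and $\kappa$ is an absolute constant.

*Proof:* Let $\mathbf s$ maximize $H$ over $Z^N$, where $Z=[0,2b]\times[0,b]$. Since $\int_{\mathbb C}K=2\pi\sum_{j\ge1}j^{-3}<8$, Jensen's inequality gives
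$$\int_{A_1}Q\,dx\ge b^2e^{-8N/b^2}\ge b^2e^{-b}.$$
Suppose that an agent lies on the right side of $Z$. By (5), the horizontal component of its gradient is at most
$$-\tfrac13e^{-3b}\,b^2e^{-b}+\frac{b^2}{e^{7b}-1}<0,$$
which contradicts maximality. Hence no agent lies on that side, and $\mathbf s$ is a local maximum on $\Omega^N$.

Its missed mass is at least $b^2(1-Ne^{-7b})\ge b^2/2$. A grid of $Cb^2$ agents that comes within $1/8$ of every point of $A_1\cup A_2$ has missed mass at most $b^2/4$. ∎

The second example concerns the greedy algorithm over all of $\Omega$, which places each new agent at a maximizer of the marginal gain $m$. Repeated positions are allowed.

**Theorem 5:** Let $\Omega$ be the closed disk of radius $1/2$ about the origin, with $R\equiv1$. For large $N$, the greedy configuration wastes at least $cN$ agents, whereas every local maximum wastes $O(\log^3N)$.

*Proof:* Suppose that all agents placed so far are at the origin. Then $m$ is radial. Since $\Delta e^{-r}=(1-1/r)e^{-r}<0$ for $0<r<1$, the function $m$ is strictly superharmonic on $\Omega$. Its unique maximizer is therefore the origin. By induction, all greedy agents are placed there, and
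$$-\log M=NK(1/2)+o(N).$$

Now space $n$ agents equally on the circle of radius $1/8$. For $|x|\le1/4$, we have $u(x)\ge nK(3/8)$. On the annulus $1/4\le|x|\le1/2$, the ratio $u(x)/n$ converges uniformly to the mean of $K$ over a circle about $x$. By (4), this mean strictly exceeds $K(x)\ge K(1/2)$. Compactness gives $-\log M\ge(1+c)nK(1/2)$ for large $n$. This proves the first claim, and the second is Theorem 1. ∎

**Remark 3:** Theorem 1 fails in the presence of a single obstacle that blocks sensing as in [1]. Take $\Omega=[0,9]\times[0,3]$ with the wall $[4,5]\times[0,2]$. Let $R$ be the indicator of $[0,1]^2\cup([8,9]\times[0,1])$.

Agents in $Z=[0,3/2]^2$ see the whole left square and only a null subset of the right one. Projection onto the left square shortens all distances to it, so a maximizer over $Z^N$ has all its agents in that square. It is therefore a local maximum, and it misses at least half of the events. Its waste is at least $N-C$ for every $N$.

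## VI. CONCLUSION AND FUTURE WORK

In a fixed convex planar mission space without obstacles, with full sensing range and a regular event density, every local maximum of (1) is within $O(\log^3N)$ agents of the global optimum. As the space grows, the team size beyond which all local maxima waste a vanishing fraction of the agents has order $L^3$ in the worst case. For uniform and smooth log-concave densities, it is at most of order $L^2\log^4L$. Greedy placement alone has no such guarantee.

It remains open whether the waste on a fixed mission space is bounded independently of $N$, and whether the results extend to short sensing ranges. With obstacles, one may ask whether local maxima still make effective use of a fixed fraction of the team when $R$ is bounded below on a connected free space.

## APPENDIX: PROOFS OF LEMMAS 1, 2 AND 4

*Proof of Lemma 1:* The function $e^{-|z|}$ has first derivatives in $L^1\cap L^2$ and weak second derivatives in $L^1$. Replace it by a mollification. Since $R$ is bounded with compact support, the resulting objective and its first two derivatives converge uniformly to the expressions obtained by differentiating under the integral. Thus $H$ is $C^2$, (5) holds, and each $2\times2$ block of the Hessian has norm at most $C$.

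By (5), $\partial H/\partial s_i$ is a positive multiple of $\bar x-s_i$, where $\bar x$ is the centroid of an absolutely continuous measure on $\Omega$. This centroid is an interior point. A local maximum therefore has no agent on $\partial\Omega$, and so it is stable.

The second derivative of $M$ in the direction $a$ is
$$\int RQ\Big[\Big(\operatorname{Re}\sum_ia_iG(s_i-x)\Big)^2-\sum_ia_i^{\mathsf T}\nabla^2K(s_i-x)\,a_i\Big]dx,$$
where $a_i$ is read as a real vector in the last sum. At a stable configuration, this is nonnegative in both directions $a$ and $\mathrm ia$. Adding the two inequalities gives
$$\int RQ\,\Big|\sum_ia_iG(s_i-x)\Big|^2dx\ge\sum_i|a_i|^2\int RQ\,\Delta K(s_i-x)\,dx.$$
Now (6) follows from (4). ∎

*Proof of Lemma 2:* This is a Bernstein–Markov estimate. Define the complex polynomial
$$P(z)=\prod_j(z-t_j)\,e^{-h(x-t_j)}.$$
Since $h$ is $\frac12$-Lipschitz, $\frac12|P|\le Q_{\mathbf t}\le2|P|$ on $B(x,1/T)$. Take a sector $\Sigma\subset A$ with apex $x$, radius $1/T$ and angle $1/T$. Then $\int_\Sigma|P|\le4Tm_{\mathbf t}(x)$, so some ray of the sector satisfies
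$$\int_0^{1/T}|P(x+re^{\mathrm i\theta})|\,r\,dr\le4T^2m_{\mathbf t}(x).$$

Let $Y$ be the maximum of $|P|$ on this segment. Markov's inequality states that $\max|P'|\le(2n^2/l)\max|P|$ on a segment of length $l$, for polynomials of degree at most $n$. Hence $|P^{(j)}|\le(2T^3)^jY$ on our segment. In particular, $|P|\ge Y/2$ on a subsegment of length $1/(4T^3)$. The integral above is then at least $Y/(64T^6)$, so $Y\le256T^8m_{\mathbf t}(x)$.

Taylor expansion at $x$ gives $|P|\le eY$ and $|P'|\le2eT^3Y$ on $B(x,T^{-4})$. On this disk, the factor $Q_{\mathbf t}/|P|$ is at most $2$ and is $T$-Lipschitz. Thus $Q_{\mathbf t}$ and its Lipschitz constant are at most $CT^{11}m_{\mathbf t}(x)\le T^{12}m_{\mathbf t}(x)$. ∎

*Proof of Lemma 4:* Let $\tau$ minimize $\iint K(y-z)\,d\tau(y)\,d\tau(z)$ over probability measures on $E_\epsilon$, and let $W$ be the minimum. A minimizer exists by lower semicontinuity, and $W<\infty$ because $E_\epsilon$ contains a disk.

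The first variation gives $\int U\,d\sigma\ge W$ for every probability measure $\sigma$ of finite energy on $E_\epsilon$. Hence $U\ge W$ both Lebesgue-almost everywhere on $E_\epsilon$ and $\tau$-almost everywhere. Since $\int U\,d\tau=W$ and $U$ is lower semicontinuous, $U\le W$ on $\operatorname{supp}\tau$.

The function $U$ is a logarithmic potential plus a continuous function. By the continuity principle [16, Theorem 3.1.3], its upper limit at a point of $\operatorname{supp}\tau$ equals its upper limit along $\operatorname{supp}\tau$, and so is at most $W$. Outside the support, $U$ is subharmonic and tends to zero at infinity. The maximum principle gives $U\le W$ everywhere.

At an interior point $y$ of $E_\epsilon$, superharmonicity of the logarithmic part gives $U(y)\ge\lim_{r\to0}\langle U\rangle_{y,r}=W$.

Finally, integrate $U\le W$ over a disk of radius $D+2$ centered in $\Omega$. This disk contains the unit disk about every point of $E_\epsilon$, so $\pi(D+2)^2W\ge\pi K(1)$. ∎
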